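\documentclass[11pt]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\eq}{\mathrm{eq}}
\newcommand{\al}{\bm{\alpha}}
\newcommand{\bnu}{\bm{\nu}}
\newcommand{\one}{\bm{1}}
\newcommand{\uu}{\bm{u}}
\newcommand{\ee}{\bm{e}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{Two-sided scaling laws for controllable loads\\ in stochastic lossy transport networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how fast the expected losses caused by random load fluctuations decrease with the number $k$ of controllable loads in a network. Zocca and Zwart found a $1/k$ law, valid for every covariance, for loads that are placed uniformly at random and take equal shares. We bound the best possible constant in this law from both sides, on every connected weighted network. With optimal placement and load-sharing, it is given by a $k$-median cost for the square root of the effective resistance, up to a factor two in its value and a factor two in $k$. With equal shares, it is governed by the minimum spanning tree of $k+1$ random nodes, up to universal constants and on average over the number of loads. For independent fluctuations we also determine the worst-case gap to full controllability, for every $k$ and up to universal constants. On a ring, for instance, the rate $1/k$ improves to $1/k^2$.
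\end{abstract}

\section{Introduction}

In a power grid, random deviations of generation and demand have to be balanced by a limited number of controllable resources. The balancing flows dissipate energy in the lines. How much is lost depends on the number of these resources, on their location, and on the way in which they divide the total mismatch.

Zocca and Zwart~\cite{ZZ}, extending their study of two batteries~\cite{ZZ16}, analyzed this problem for quadratic losses and a static affine control. They found the optimal load-sharing factors for a prescribed set of controllable nodes. They then quantified the value of $k$ controllable loads by averaging over all placements, with every load taking the share $1/k$. Consider a network with $n$ nodes and Laplacian $L$, and fluctuations with covariance $\Sigma$ whose sum has variance $\sigma^2$. Their Theorem~6 states that the averaged expected loss due to the fluctuations is
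\begin{equation}\label{eq:ZZ}
 \frac12\tr(\Sigma L^+)+\frac{\sigma^2}{2}\,c_k^{\mathrm{av}},
 \qquad
 c_k^{\mathrm{av}}:=\frac{\tr(L^+)}{n-1}\Big(\frac1k-\frac1n\Big).
\end{equation}
For i.i.d.\ fluctuations on a large network, this is a fraction $(1+1/k)/2$ of the corresponding loss with one controllable load.

Formula~\eqref{eq:ZZ} guarantees that some control with $k$ loads performs at least this well. It uses neither the optimal factors nor the freedom to choose the locations, and it gives the same rate on every network. In this paper we ask for the best guarantee of this form. Let $c_k$ be the smallest number that can replace $c_k^{\mathrm{av}}$, for all $\Sigma$, when locations and factors are optimized. Let $c_k^{\eq}$ be the analogous number when the shares must remain equal. We prove the following for every connected weighted network.

First, let $q_k$ be the smallest possible average, over the nodes, of the square root of the effective resistance to a set of $k$ nodes. Our main result, Theorem~\ref{thm:opt}, gives
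\[
 c_{2k}\le \frac{q_k^2}{k}\le 2c_k .
\]
The upper bound on $c_{2k}$ is achieved by a random design that does not depend on $\Sigma$. The lower bound on $c_k$ also applies to designs that know $\Sigma$. When $q_k$ varies slowly, the theorem yields the exact asymptotics $c_k\sim q_k^2/k$.

Second, $c_k^{\eq}\le \frac54M_k/k^2$, where $M_k$ is the expected length of the minimum spanning tree of $k+1$ random nodes in the resistance metric. Theorem~\ref{thm:eq} also gives a lower bound that matches up to a universal constant, on average over the budgets $1,\dots,k$. It cannot hold for every single budget. The proof rests on an inequality that may be useful elsewhere: in the resistance metric, the weighted random spanning tree is on average at most twice as long as the minimum one.

Third, we compare $k$ controllable loads with full controllability. Theorem~\ref{thm:worst} gives an explicit formula for the largest gap that independent fluctuations can cause. It is correct up to universal constants for every $k<n$, with no slack in $k$. Theorem~\ref{thm:worsteq} does the same for equal shares, when $k\le n/2$ and no node carries more than a fraction $1/k$ of the variance.

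Besides~\cite{ZZ}, the closest earlier result is due to Avena and Gaudilli\`ere~\cite{AG}. They express the mean hitting time of the $k$ roots of a random spanning forest through the spectrum of $L$. In our setting this is the excess loss of one particular random placement under i.i.d.\ fluctuations. Section~\ref{sec:ex} shows that it can exceed $c_k$ by an unbounded factor. Related determinantal designs are studied for kernel quadrature in~\cite{BBC} and on graphs in~\cite{GTG}. Greedy node selection is analyzed in~\cite{MS,LPSYZ} for a different objective, the trace of the inverse grounded Laplacian. The relation between electrical energy and optimal transport on graphs is studied in~\cite{RWC}.

Section~\ref{sec:model} sets up the model. Sections~\ref{sec:opt} and~\ref{sec:eq} treat optimal and equal load-sharing, and Section~\ref{sec:worst} treats the gap to full controllability. Examples follow in Section~\ref{sec:ex} and open questions in Section~\ref{sec:end}. The proofs are in the appendices.

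\section{Model description}\label{sec:model}

The network is a connected undirected graph on a node set $V$ of size $n\ge2$, with positive edge weights. Its weighted Laplacian is $L$, with pseudoinverse $L^+$. On vectors whose entries sum to zero we use the inner product and norm
\[
 \langle y,y'\rangle:=y^TL^+y',\qquad \|y\|^2:=y^TL^+y .
\]
We write $\uu:=\one/n$, $\ee_v$ for the $v$-th unit vector, and $y(A):=\sum_{v\in A}y_v$. The symbol $\asymp$ means equality up to universal constant factors.

\subsection{Expected total loss}

We adopt the model of~\cite{ZZ}. A balanced nominal load profile is perturbed by a zero-mean random vector $\bm\omega$ with covariance $\Sigma$. Throughout, $\Sigma$ ranges over the positive semi-definite matrices with $\sigma^2:=\one^T\Sigma\one>0$. Node $v$ absorbs the fraction $\al_v\in\R$ of the mismatch $\one^T\bm\omega$, where $\one^T\al=1$. By~\cite[Proposition~2]{ZZ}, the expected loss due to the fluctuations is
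\[
 \E\cH_s(\al)=\frac{\sigma^2}{2}\al^TL^+\al-\one^T\Sigma L^+\al+\frac12\tr(\Sigma L^+).
\]
Completing the square gives
\begin{equation}\label{eq:square}
 \E\cH_s(\al)=\E\cH_s(\bnu)+\frac{\sigma^2}{2}\|\al-\bnu\|^2,
 \qquad \bnu:=\frac{\Sigma\one}{\sigma^2}.
\end{equation}
Thus $\bnu$ is the optimal control when all nodes are controllable~\cite[Theorem~5]{ZZ}. Note also that $\E\cH_s(\uu)=\frac12\tr(\Sigma L^+)$.

\subsection{The value of $k$ controllable loads}

Let $\cA_k$ be the set of vectors with sum one and at most $k$ non-zero entries. For $k\le n$, let $\cB_k\subset\cA_k$ consist of the vectors with exactly $k$ entries equal to $1/k$. The best constants in the law~\eqref{eq:ZZ} are
\[
 c_k:=\sup_\Sigma\frac{2}{\sigma^2}\Big(\min_{\al\in\cA_k}\E\cH_s(\al)-\E\cH_s(\uu)\Big),
 \qquad
 c_k^{\eq}:=\sup_\Sigma\frac{2}{\sigma^2}\Big(\min_{\al\in\cB_k}\E\cH_s(\al)-\E\cH_s(\uu)\Big).
\]
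By~\eqref{eq:ZZ}, $c_k\le c_k^{\eq}\le c_k^{\mathrm{av}}$. For a given $\Sigma$, the gap to full controllability is $\sigma^2/2$ times
\[
 g_k(\Sigma):=\min_{\al\in\cA_k}\|\al-\bnu\|^2,
 \qquad\text{respectively}\qquad
 g_k^{\eq}(\Sigma):=\min_{\al\in\cB_k}\|\al-\bnu\|^2 .
\]

An \emph{unbiased design} is a random vector $\al$ that takes finitely many values and satisfies $\E\al=\uu$. The uniform distribution on $\cB_k$, which underlies~\eqref{eq:ZZ}, is one example. The next proposition is proved in Appendix~\ref{app:dual}.

\begin{proposition}[Best constants and unbiased designs]\label{prop:dual}
The constant $c_k$ is the infimum of $\E\|\al-\uu\|^2$ over unbiased designs with values in $\cA_k$. The same holds for $c_k^{\eq}$ and $\cB_k$. If the weighted network is vertex-transitive, then $c_k=g_k(I)$ and $c_k^{\eq}=g_k^{\eq}(I)$.
\end{proposition}

In particular $c_1=\tr(L^+)/n$. For i.i.d.\ fluctuations, the optimal loss with $k$ loads is therefore at most a fraction
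\begin{equation}\label{eq:ratio}
 \frac12+\frac{c_k}{2c_1}
\end{equation}
of the loss with one randomly placed load. Equality holds on vertex-transitive networks. On other networks $c_k$ is a worst case over $\Sigma$, and a particular covariance may allow a smaller loss.

\subsection{Effective resistances and reduced networks}

We use the following standard facts; see~\cite{LP,DB}.

The effective resistance $R(x,y):=\|\ee_x-\ee_y\|^2$ is a metric on $V$. We write $R_e:=R(x,y)$ for a pair $e=\{x,y\}$. For non-empty $S\subseteq V$, let $\dist(v,S):=\min_{s\in S}R(v,s)$. Let $\tau(S)$ be the length of a minimum spanning tree of the complete graph on $S$ with edge lengths $R_e$.

Let $G_S$ be the inverse of the submatrix of $L$ indexed by $V\setminus S$, padded with zeros. It is positive semi-definite and entrywise non-negative. The resistance from $v$ to $S$ is $R(v,S):=G_S(v,v)\le\dist(v,S)$. The columns of $P_S:=I-LG_S$ are probability vectors supported on $S$. For any $a\in\R^n$, the vector $a-P_Sa$ is orthogonal to all zero-sum vectors supported on $S$, and
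\begin{equation}\label{eq:proj}
 a^TG_Sa=\|a-P_Sa\|^2=\min\{\|a-a'\|^2:\ a'\text{ supported on }S,\ \one^Ta'=\one^Ta\}.
\end{equation}
In particular, $y^TG_Sy\le\|y\|^2$ if $y$ has sum zero. In this notation, the optimal control of~\cite[Theorem~4]{ZZ} for a set $B$ of controllable nodes is $P_B\bnu$.

The Schur complement $L^S$ of $L$ onto $S$ is the Laplacian of the \emph{reduced network} on $S$, whose weights we denote by $\beta^S_e\ge0$. A zero-sum vector supported on $S$ has the same norm in both networks. The weighted degree of $v$ in the reduced network is $d_v^S=1/R(v,S\setminus\{v\})$, and removing $v$ changes the weights by the star--mesh rule
\begin{equation}\label{eq:mesh}
 \beta^{S\setminus\{v\}}_{xy}=\beta^S_{xy}+\beta^S_{vx}\beta^S_{vy}/d^S_v .
\end{equation}
By Kirchhoff's theorem, $\beta^S_eR_e$ is the probability that $e$ belongs to the weighted random spanning tree of the reduced network. Hence $\sum_e\beta_e^SR_e=|S|-1$, which is Foster's identity. Finally, for zero-sum $y$ supported on $S$ and any $\phi\in\R^n$, the Cauchy--Schwarz inequality gives
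\begin{equation}\label{eq:CS}
 (\phi^Ty)^2\le\|y\|^2\sum_{\{x,x'\}\subseteq S}\beta^S_{xx'}(\phi_x-\phi_{x'})^2 .
\end{equation}

\section{Scaling under optimal load-sharing}\label{sec:opt}

For $k\ge1$ define
\[
 q_k:=\min_{1\le|S|\le k}\frac1n\sum_{v\in V}\sqrt{R(v,S)},
 \qquad
 \bar q_k:=\min_{1\le|S|\le k}\frac1n\sum_{v\in V}\sqrt{\dist(v,S)} .
\]
Then $q_k\le\bar q_k$, and $\bar q_k$ is the usual $k$-median cost of the metric $\sqrt R$. Our main result is proved in Appendix~\ref{app:opt}.

\begin{theorem}[Scaling law with optimal load-sharing]\label{thm:opt}
For every connected weighted network and every $k\ge1$,
\begin{align}
 c_k&\le\frac{q_j^2}{k-j} &&\text{for all integers }1\le j<k,\label{eq:up}\\
 c_k&\ge\frac{r}{r+1}\cdot\frac{q_{rk}^2}{k} &&\text{for all integers }r\ge1.\label{eq:low}
\end{align}
In particular, $c_{2k}\le q_k^2/k\le2c_k$. Moreover, $c_{2k}\le\bar q_k^{\,2}/k\le4c_k$.
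\end{theorem}

The constant $c_k^{\mathrm{av}}$ is governed by the mean resistance between two arbitrary nodes. Theorem~\ref{thm:opt} makes two changes. Only the resistance to a well-chosen set of nodes matters, and it is averaged after taking a square root. Each change can gain an unbounded factor, as Section~\ref{sec:ex} shows.

The constant $2$ in $q_k^2/k\le2c_k$ cannot be lowered. On the complete graph with unit weights, $q_1^2=2(n-1)^2/n^3$ and $c_1=(n-1)/n^2$. On the other hand, consider a sequence of networks and budgets $k\to\infty$ such that $q_{\lceil ak\rceil}/q_k\to1$ for every $a>0$. Taking $j/k$ small in~\eqref{eq:up} and $r$ large in~\eqref{eq:low} gives
\[
 c_k=(1+o(1))\,q_k^2/k .
\]

The design behind~\eqref{eq:up} installs controllable loads on a set $S$ and samples the remaining locations with probabilities proportional to $\sqrt{R(v,S)}$. Its factors may be negative, which the model allows. If $S$ is chosen by a constant-factor $k$-median algorithm~\cite{Arya}, we obtain in polynomial time a design with $2k$ loads and constant $O(c_k)$. Once $\Sigma$ is known, switching to the optimal factors on the sampled locations can only reduce the loss.

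\section{Scaling under equal load-sharing}\label{sec:eq}

We now keep the equal shares of~\eqref{eq:ZZ} and optimize only the placement. Let $X_0,\dots,X_k$ be independent uniform nodes and put
\[
 M_k:=\E\,\tau(\{X_0,\dots,X_k\}).
\]

\begin{theorem}[Scaling law with equal load-sharing]\label{thm:eq}
For every connected weighted network and every $1\le k\le n$,
\[
 10^{-6}M_k\ \le\ \frac1k\sum_{j=1}^kj^2c_j^{\eq}\ \le\ \max_{1\le j\le k}j^2c_j^{\eq}\ \le\ \frac54M_k .
\]
\end{theorem}

Joining every $X_i$ to $X_0$ shows that $M_k\le2k\,\tr(L^+)/n$, which recovers the order of~\eqref{eq:ZZ} for $k\le n/2$. The gain comes from replacing this star by the shortest tree. We have not optimized the constant $10^{-6}$.

The lower bound cannot hold for each budget separately. Join two copies of a network by a single line and let its resistance grow. Then $M_k$ diverges. For even $k$, however, choosing $k/2$ uniform nodes in each copy is an unbiased design for which $\E\|\al-\uu\|^2$ does not depend on that line.

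The main tool for the lower bound compares the energy of a zero-sum vector $y$ with its transportation cost in the resistance metric,
\[
 W(y):=\max\{\phi^Ty:\ |\phi_x-\phi_{x'}|\le R(x,x')\text{ for all }x,x'\in V\}.
\]

\begin{proposition}[Random and minimum spanning trees]\label{prop:tree}
For every non-empty $S\subseteq V$,
\[
 \sum_e\beta_e^SR_e^2\le2\,\tau(S).
\]
Consequently, $W(y)^2\le2\,\tau(S)\,\|y\|^2$ for every zero-sum vector $y$ supported on $S$.
\end{proposition}

The sum on the left is the expected length of the random spanning tree of the reduced network. Both results of this section are proved in Appendix~\ref{app:eq}.

\section{The gap to full controllability}\label{sec:worst}

The benchmark $\uu$ in~\eqref{eq:ZZ} is in general not optimal. By~\eqref{eq:square}, the loss in~\eqref{eq:ZZ} exceeds $\E\cH_s(\bnu)$ by at least $\frac{\sigma^2}{2}\|\uu-\bnu\|^2$, however large $k$ is. We now bound the gap to $\E\cH_s(\bnu)$ itself.

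Order the nodes by a farthest-first traversal~\cite{Gon}. The node $v_1$ is arbitrary, and $v_{i+1}$ maximizes the distance to $\{v_1,\dots,v_i\}$. Call this distance $\delta_i$, so that $\delta_1\ge\dots\ge\delta_{n-1}>0$. For $1\le k<n$ put
\[
 \Psi_k:=\sum_{j=k}^{n-1}\Big(\sum_{i=1}^j\delta_i^{-1/2}\Big)^{-2},
 \qquad
 T_k:=\tau(\{v_1,\dots,v_{k+1}\}).
\]

\begin{theorem}[Worst-case gap with optimal load-sharing]\label{thm:worst}
Consider a connected weighted network and $1\le k<n$. Every $\Sigma$ satisfies
\[
 g_k(\Sigma)\le2\Big(\sum_v|\bnu_v|\Big)^2\Psi_k .
\]
In particular, $g_k(\Sigma)\le2\Psi_k$ if $\Sigma\one\ge0$, which includes independent and non-negatively correlated fluctuations. Conversely, some diagonal $\Sigma$, depending on $k$, satisfies $g_k(\Sigma)\ge\Psi_k/128$.
\end{theorem}

The upper bound is achieved for all $k$ at once by a nested family of placements. One starts from $B=V$ and repeatedly removes the node whose removal increases the optimal loss least. If all $\delta_i$ equal $\delta$, then $\Psi_k\asymp\delta(1/k-1/n)$, which has the shape of~\eqref{eq:ZZ}. In general, $\Psi_k$ converts the decay of the $\delta_i$ into a rate.

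With equal shares each node absorbs at most $1/k$ of the mismatch, so we impose the same limit on $\bnu$.

\begin{theorem}[Worst-case gap with equal load-sharing]\label{thm:worsteq}
Consider a connected weighted network and $1\le k\le n/2$. If $0\le\bnu_v\le1/k$ for all $v$, then
\[
 g_k^{\eq}(\Sigma)\le\frac{5\,T_k}{4\,k^2}.
\]
Conversely, some diagonal $\Sigma$ obeying this condition satisfies $g_k^{\eq}(\Sigma)\ge T_k/(1536\,k^2)$.
\end{theorem}

Since $T_k\ge\delta_1$, the worst-case gap with equal shares never decays faster than $1/k^2$ in this range. Both theorems are proved in Appendix~\ref{app:worst}.

\section{Examples}\label{sec:ex}

\subsection{Homogeneous networks}

The table gives orders of magnitude for unit weights and $k\le n/2$.
\begin{center}
\begin{tabular}{l|c|c}
 network & $c_k^{\mathrm{av}}$ & $c_k,\ c_k^{\eq},\ \Psi_k$\\ \hline
 complete graph & $1/(nk)$ & $1/(nk)$\\
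 square torus & $(\log n)/k$ & $\log(n/k)/k$\\
 ring & $n/k$ & $n/k^2$
\end{tabular}
\end{center}
To obtain it, recall that two nodes at graph distance $t\ge1$ have resistance of order $1/n$, $\log(1+t)$ and $t$, respectively. Counting nodes in balls shows that $\delta_k$ and $\bar q_k^{\,2}$ are both of order $1/n$, $\log(2n/k)$ and $n/k$, and that $T_k\asymp k\delta_k$. The lower bounds on $c_k\le c_k^{\eq}$ then come from Theorem~\ref{thm:opt}. The upper bounds come from Theorem~\ref{thm:worsteq} with $\Sigma=I$, since these networks are vertex-transitive. For i.i.d.\ fluctuations on a ring, the optimal ratio~\eqref{eq:ratio} is thus $\frac12+\Theta(1/k^2)$, in place of $\frac12+\frac1{2k}$.

\subsection{A few weak lines}

Consider a star in which $N$ lines have weight $1$ and the others have weight $n^2$, and let $2\le k\le N/2$. Taking $S$ to be the center gives $q_1\le(N+1)/n$. Hence $c_k=O(N^2/(n^2k))$ by~\eqref{eq:up}.

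The Laplacian has the eigenvalue $1$ with multiplicity at least $N-1$, so $c_k^{\mathrm{av}}=\Omega(N/(nk))$. For the root set $B$ of the random forest with $k$ roots, the formula of~\cite{AG} reads $\E[\uu^TG_B\uu]=s_k/(ns_{k-1})$. Here $s_k$ is the $k$-th elementary symmetric polynomial in the eigenvalues of $L^+$. By Newton's inequalities, $s_k/s_{k-1}$ is non-decreasing in each eigenvalue, so this expectation is at least $(N-k)/(nk)$. Both earlier quantities therefore exceed $c_k$ by a factor $\Omega(n/N)$.

\subsection{Optimal versus equal shares}

On a path whose $i$-th line has resistance $4^{-i}$, we have $\delta_i\asymp4^{-i}$. Hence $\Psi_k\asymp4^{-k}$ and $T_k\asymp1$. For independent fluctuations the worst-case gap decays exponentially with optimal factors, whereas the rate in Theorem~\ref{thm:worsteq} is $1/k^2$.

\section{Concluding remarks}\label{sec:end}

The rate $1/k$ in~\eqref{eq:ZZ} is a property of uniform placement with equal shares. Once the design is optimized, the rate depends on the resistance geometry of the network, and the four theorems above bound it from both sides. As in the basic model of~\cite{ZZ}, the control is static and line limits are ignored.

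Two questions remain open. We do not have a formula for $c_k$ that is correct up to a constant without any slack in $k$. We also do not have one for $c_k^{\eq}$ at an individual budget. The example of two joined copies shows that such a formula must reflect how well the clusters of the network can be divided into groups of $n/k$ nodes.

\appendix

\section{Proof of Proposition~\ref{prop:dual}}\label{app:dual}

Let $\mathcal D$ be $\cA_k$ or $\cB_k$. By~\eqref{eq:square},
\begin{equation}\label{eq:diff}
 \frac2{\sigma^2}\big(\E\cH_s(\al)-\E\cH_s(\uu)\big)=\|\al-\uu\|^2-2\langle\al-\uu,\bnu-\uu\rangle .
\end{equation}
The last term has mean zero under an unbiased design. Hence the best constant is at most the stated infimum.

For $a$ in the convex hull of $\mathcal D$, let $f(a)$ be the infimum of $\E\|\al-\uu\|^2$ over finitely supported distributions on $\mathcal D$ with mean $a$. The function $f$ is finite and convex. The point $\uu$ lies in the relative interior of its domain: it is the barycenter of $\cB_k$, and the convex hull of $\cA_k$ contains the standard simplex. So $f$ has a subgradient at $\uu$. That is, there is a zero-sum vector $y$ with
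\[
 \|\al-\uu\|^2\ge f(\al)\ge f(\uu)+2\langle\al-\uu,y\rangle\qquad\text{for all }\al\in\mathcal D .
\]
For $\Sigma=(\uu+y)(\uu+y)^T$ we have $\sigma^2=1$ and $\bnu=\uu+y$. Then~\eqref{eq:diff} is at least $f(\uu)$ for every $\al\in\mathcal D$, which proves the reverse inequality.

Taking $\Sigma=I$ shows that the best constant is at least $\min_{\al\in\mathcal D}\|\al-\uu\|^2$. On a vertex-transitive network, a uniformly random automorphism applied to a minimizer gives an unbiased design with this value. \qed

\section{Proof of Theorem~\ref{thm:opt}}\label{app:opt}

For non-empty $S\subseteq V$ let $\phi^S_v:=\sqrt{R(v,S)}$ and $q(S):=\uu^T\phi^S$.

\paragraph{Upper bound.}
We apply Maurey's sampling argument~\cite{Pis} to the residual left by $S$, in the spirit of adaptive sampling~\cite{DRVW}. Let $S$ attain $q_j$. If $S=V$, take $\al=\uu$. Otherwise draw $X_1,\dots,X_{k-j}$ independently with $\mathbb P(X_i=v)=\phi^S_v/(nq_j)$, and set
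\[
 \al:=P_S\uu+\frac1{k-j}\sum_{i=1}^{k-j}\xi_i,
 \qquad
 \xi_i:=\frac{q_j}{\phi^S_{X_i}}\,(\ee_{X_i}-P_S\ee_{X_i}).
\]
This vector has sum one and is supported on $S\cup\{X_1,\dots,X_{k-j}\}$, so it belongs to $\cA_k$. Since $P_S\ee_v=\ee_v$ for $v\in S$, we have $\E\xi_i=\uu-P_S\uu$. Thus the design is unbiased. By~\eqref{eq:proj}, $\|\xi_i\|=q_j$. Independence gives $\E\|\al-\uu\|^2\le q_j^2/(k-j)$, and Proposition~\ref{prop:dual} yields~\eqref{eq:up}.

\paragraph{Lower bound.}
We first show that every vector $a$ with at most $k$ non-zero entries satisfies
\begin{equation}\label{eq:sparse}
 (a^T\phi^S)^2\le k\,a^TG_Sa .
\end{equation}
Only the set $J$ of non-zero entries of $a$ outside $S$ matters, and we may assume that it is non-empty. Let $\phi$ be the restriction of $\phi^S$ to $J$, and let $N$ be the inverse of the $J\times J$ block of $G_S$. Then $N$ is the $J\times J$ block of the Laplacian $L^{S\cup J}$, so its off-diagonal entries are non-positive. Also $G_S(x,y)\le\phi_x\phi_y$, with equality for $x=y$. Hence
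\[
 \phi^TN\phi\le\sum_{x,y\in J}N_{xy}G_S(x,y)=|J|\le k .
\]
The Cauchy--Schwarz inequality $(a^T\phi^S)^2\le(\phi^TN\phi)(a^TG_Sa)$ now gives~\eqref{eq:sparse}.

Let $\al$ be an unbiased design in $\cA_k$ and put $U:=\E\|\al-\uu\|^2$. For every fixed $S$, inequalities~\eqref{eq:sparse} and~\eqref{eq:proj} give
\begin{equation}\label{eq:fixedS}
 q(S)^2=(\E\,\al^T\phi^S)^2\le k\,\E[\al^TG_S\al]\le k\,(\uu^TG_S\uu+U).
\end{equation}
Now let $S$ be the union of the supports of $r$ independent copies of $\al$, and let $\bar\al$ be their average. Then $q(S)\ge q_{rk}$. By~\eqref{eq:proj}, $\uu^TG_S\uu\le\|\bar\al-\uu\|^2$, and the latter has mean $U/r$. Averaging~\eqref{eq:fixedS} over $S$ gives $q_{rk}^2\le k(1+1/r)U$, which proves~\eqref{eq:low}.

\paragraph{The metric version.}
Since $q_k\le\bar q_k$, it remains to show that $\bar q_k^{\,2}\le4kU$. Let $\al'$ be an independent copy of $\al$, let $B$ and $B'$ be the supports of $\al$ and $\al'$, and put $\phi_v:=\sqrt{\dist(v,B)}$. As $\sqrt R$ is a metric, $(\phi_x-\phi_y)^2\le R(x,y)$. By~\eqref{eq:CS} and Foster's identity on $B\cup B'$,
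\[
 \big(\phi^T(\al'-\al)\big)^2\le2k\,\|\al'-\al\|^2 .
\]
The right-hand side has mean $4kU$. Since $\phi$ vanishes on $B$ and is independent of $\al'$, we have $\E[\phi^T(\al'-\al)]=\E[\phi^T\uu]\ge\bar q_k$. Jensen's inequality finishes the proof. \qed

\section{Proofs for equal load-sharing}\label{app:eq}

\subsection*{Proof of Proposition~\ref{prop:tree}}

Write $\Lambda(S):=\sum_e\beta_e^SR_e^2$. We claim that for $|S|\ge2$ and $v\in S$,
\begin{equation}\label{eq:step}
 \Lambda(S)-\Lambda(S\setminus\{v\})\le2R(v,S\setminus\{v\}).
\end{equation}
Let $d:=d_v^S$, and let $Y,Y'$ be independent nodes of $S\setminus\{v\}$, each equal to $y$ with probability $\beta^S_{vy}/d$. By~\eqref{eq:mesh}, the left-hand side of~\eqref{eq:step} equals
\[
 d\,\E R(v,Y)^2-\frac d2\,\E R(Y,Y')^2 .
\]
Let $h$ be the inverse of $L^S$ with row and column $v$ deleted. Put $a:=h(Y,Y)$, $a':=h(Y',Y')$ and $\gamma:=h(Y,Y')$. Then $R(v,Y)=a$ and
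\[
 R(Y,Y')=(a+a'-2/d)-2(\gamma-1/d).
\]
The row sums of $h^{-1}$ are the weights $\beta^S_{vy}$, so $\sum_{y'}h(y,y')\beta^S_{vy'}=1$ for every $y$. Therefore $\E[\gamma\mid Y]=\E[\gamma\mid Y']=1/d$, and the product of the two brackets above has mean zero. It follows that
\[
 \E R(Y,Y')^2\ge\E(a+a'-2/d)^2=2\var(a)+4(\E a-1/d)^2 .
\]
The left-hand side of~\eqref{eq:step} is thus at most
\[
 d\big[(\E a)^2-2(\E a-1/d)^2\big]=\frac2d-d\Big(\E a-\frac2d\Big)^2\le\frac2d ,
\]
which proves~\eqref{eq:step}.

Now remove the leaves of a minimum spanning tree of $S$ one at a time. At each step, the resistance from the leaf to the remaining nodes is at most the length of its tree edge. Summing~\eqref{eq:step} gives $\Lambda(S)\le2\tau(S)$. The bound on $W$ follows from~\eqref{eq:CS}. \qed

\subsection*{Two lemmas}

The first lemma applies pivotal sampling~\cite{DT,Sri} along a tree.

\begin{lemma}[Rounding]\label{lem:round}
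Let $x\in[0,1]^n$ have integer sum and let $S\subseteq V$ be non-empty. There is a random $z\in\{0,1\}^n$ with $\one^Tz=\one^Tx$, $\E z=x$ and
\[
 \E\|z-x\|^2\le\frac14\tau(S)+\sum_vx_v\,\dist(v,S).
\]
\end{lemma}

\begin{proof}
Take a minimum spanning tree of $S$, root it in $S$, and attach every other node as a leaf to its nearest node in $S$. For a tree edge $e$, let $A_e$ be the set of nodes below it.

Start from $x$ and visit the nodes, children before parents. While the subtree of the current node contains two fractional coordinates $a$ and $b$, add $\theta(\ee_a-\ee_b)$ to the current vector. Here $\theta$ takes the two extreme values that keep the vector in $[0,1]^n$, with probabilities that give it mean zero. Each step makes a coordinate integral, and integral coordinates never change again. Since the sum is an integer, this martingale ends at some $z\in\{0,1\}^n$.

When the subtree $A_e$ has just been processed, its total is still $x(A_e)$ and it has at most one fractional coordinate. So $z(A_e)$ takes at most two consecutive values, and $\var\,z(A_e)\le1/4$. For a leaf $v\notin S$ we use $\var\,z_v\le x_v$ instead. Let $(a_t,b_t,\theta_t)$ describe step $t$. Orthogonality of martingale increments and the triangle inequality along the tree give
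\[
 \E\|z-x\|^2=\E\sum_t\theta_t^2R(a_t,b_t)
 \le\sum_eR_e\,\E\sum_t\theta_t^2\big(\one_{A_e}(a_t)-\one_{A_e}(b_t)\big)^2
 =\sum_eR_e\var\,z(A_e).
\]
The claim follows.
\end{proof}

The second lemma is a variant of the moat packings used in network design~\cite{GW}.

\begin{lemma}[Separating sets]\label{lem:moat}
Let $|S|\ge2$, and let radii $r_s\ge0$ satisfy $R(s,s')\ge4\max(r_s,r_{s'})$ for distinct $s,s'\in S$. There are weights $w_A\ge0$ on the subsets $A\subseteq V$ such that:
\begin{itemize}
 \item[(i)] $\sum_Aw_A\ge\tau(S)/4$;
 \item[(ii)] if $w_A>0$, then $A$ and $V\setminus A$ each contain a ball $\{v:R(v,s)\le r_s\}$ with $s\in S$;
 \item[(iii)] $W(y)\ge\sum_Aw_A|y(A)|$ for every zero-sum vector $y$.
\end{itemize}
\end{lemma}

\begin{proof}
For $t>0$, join two nodes of $S$ if their distance is less than $2t$. Let $N(t)$ be the number of components. For every $t$ with $N(t)\ge2$ and every component $K$, form the set
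\[
 A(K,t):=\{v\in V:\dist(v,K)<t\}.
\]
For fixed $t$ these sets are disjoint. Discard the pair $(K,t)$ if $K=\{s\}$ and $t\le r_s$. Let $w_A$ be the Lebesgue measure of the set of $t$ for which $A=A(K,t)$ for a retained pair.

(i) A minimum spanning tree of $S$ has exactly $N(t)-1$ edges of length at least $2t$. So the total weight before discarding is at least $\tau(S)/2$. It is also at least $2\sum_sr_s$, because $\{s\}$ is a component for all $t\le2r_s$. The discarded weight is $\sum_sr_s$, hence at most half of the total.

(ii) For a retained pair, every $s\in K$ has $r_s<t$. If $|K|\ge2$, this holds because $s$ has a neighbor at distance less than $2t$. So $A(K,t)$ contains the ball around $s$. Any $s'\in S\setminus K$ has $\dist(s',K)\ge\max(2t,4r_{s'})$. Its ball therefore lies at distance at least $3t/2$ from $K$.

(iii) Fix nodes $x,x'$ with $a:=\dist(x,S)\le b:=\dist(x',S)$, and let $s,s'$ be nearest nodes to them in $S$. For $t\le a$ no set separates $x$ from $x'$, and for $a<t\le b$ at most one does. For $t>b$ at most two do, and only if $2t\le R(s,s')\le a+R(x,x')+b$. Hence
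\[
 \sum_Aw_A|\one_A(x)-\one_A(x')|\le(b-a)+\big(a+R(x,x')-b\big)=R(x,x').
\]
So $\phi:=\sum_Aw_A\,\mathrm{sign}(y(A))\,\one_A$ is admissible in the definition of $W(y)$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:eq}}

By Proposition~\ref{prop:dual}, $j^2c_j^{\eq}$ is the infimum of $\E\|z-j\uu\|^2$ over random indicator vectors $z$ of $j$-sets with $\E z=j\uu$.

\paragraph{Upper bound.}
Let $S=\{X_0,\dots,X_k\}$. Root a minimum spanning tree of these labelled points at $X_0$. The edge from $X_i$ to its parent is at least as long as the distance from $X_i$ to the nearest of the other $k$ points. Hence
\[
 M_k\ge k\,\E\,\dist(X_0,\{X_1,\dots,X_k\})\ge\frac kn\sum_v\E\,\dist(v,S).
\]
For $j\le k$, apply Lemma~\ref{lem:round} with $x=j\uu$ and average over $S$. This gives $j^2c_j^{\eq}\le\frac14M_k+M_k$.

\paragraph{Lower bound.}
For each $j\le k$ let $z_j$ be any random vector as above, and let $z_j'$ be an independent copy. Denote their supports by $B_j$ and $B_j'$. Let $J$ be uniform on $\{1,\dots,k\}$ and independent of these vectors. Put
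\[
 U:=\E\|z_J-J\uu\|^2,\qquad Q:=\E\,W(z_J-z_J').
\]
We must show that $U\ge10^{-6}M_k$.

We first select a set $S$ by the filtering technique of~\cite{LV}. Let $r_v$ be the smallest radius for which the closed ball around $v$ has at least $n/(2k)$ nodes. Scan the nodes in order of increasing $r_v$, and select $v$ if its distance to every previously selected node exceeds $4r_v$. Then $\dist(v,S)\le4r_v$ for all $v$, and $S$ satisfies the separation condition of Lemma~\ref{lem:moat}. Put
\[
 \Gamma:=\tau(S)+\frac kn\sum_v\dist(v,S).
\]
This is a rent-or-buy cost, whose connection with trees on random samples goes back to~\cite{GKR}. Attach $X_0,\dots,X_k$ to a minimum spanning tree of $S$. The resulting tree has expected length at most $2\Gamma$. Shortcutting a walk around it shows that $M_k\le4\Gamma$.

Attaching $B_J$ and $B_J'$ in the same way gives $\E\,\tau(S\cup B_J\cup B_J')\le2\Gamma$. Also $\E\|z_J-z_J'\|^2=2U$. By Proposition~\ref{prop:tree} and the Cauchy--Schwarz inequality,
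\begin{equation}\label{eq:QU}
 Q^2\le8\,\Gamma U .
\end{equation}
It remains to bound each of the two terms of $\Gamma$ by a multiple of $Q$.

The open ball of radius $r_v$ around $v$ has fewer than $n/(2k)$ nodes. So $B_j'$ meets it with probability at most $1/2$, and $\E\,\dist(v,B_j')\ge r_v/2$. Using $\phi_v=\dist(v,B_J')$ in the definition of $W$ gives
\[
 Q\ge\frac{\E J}{2n}\sum_vr_v\ge\frac k{4n}\sum_vr_v\ge\frac1{16}\cdot\frac kn\sum_v\dist(v,S).
\]

Next we show that $\tau(S)\le52Q$. We may assume $|S|\ge2$. Take the weights of Lemma~\ref{lem:moat}, and let $w_A>0$ and $\mu:=|A|/n$. By~(ii), $\min(\mu,1-\mu)\ge1/(2k)$. Write $|t|_\Z$ for the distance from $t$ to the nearest integer. By Jensen's inequality and the integrality of $z_j(A)$,
\[
 \E|z_j(A)-z_j'(A)|\ge\E|z_j(A)-j\mu|\ge|j\mu|_\Z\ge\frac{\sin^2(\pi j\mu)}{\pi}=\frac{1-\cos(2\pi j\mu)}{2\pi}.
\]
Moreover, $\sum_{j=1}^k\cos(2\pi j\mu)\le1/(2\sin\pi\mu)\le k/2$. Hence $\E|z_J(A)-z_J'(A)|\ge1/(4\pi)>1/13$. Parts~(i) and~(iii) of the lemma now give $Q\ge\tau(S)/52$.

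Altogether $\Gamma\le68Q$. By~\eqref{eq:QU},
\[
 U\ge\frac{\Gamma}{8\cdot68^2}\ge\frac{M_k}{32\cdot68^2}\ge10^{-6}M_k .
\]
This completes the proof. \qed

\section{Proofs of Theorems~\ref{thm:worst} and~\ref{thm:worsteq}}\label{app:worst}

Put $D_j:=\sum_{i\le j}\delta_i^{-1/2}$, so that $\Psi_k=\sum_{j=k}^{n-1}D_j^{-2}$. For $|S|\ge2$ let $Z(S):=\sum_{v\in S}\sqrt{d_v^S}$.

\begin{lemma}\label{lem:Z}
Let $1\le j<n$. Every set $S$ of $j+1$ nodes has $Z(S)\ge D_j/\sqrt2$. The set $S=\{v_1,\dots,v_{j+1}\}$ has $Z(S)\le4D_j$.
\end{lemma}

\begin{proof}
For $v\in S$ let $\rho_v:=\dist(v,S\setminus\{v\})$, so that $d_v^S\ge1/\rho_v$. Sort these numbers as $\rho_{(0)}\ge\dots\ge\rho_{(j)}$. The first $i+1$ nodes in this order have pairwise distances at least $\rho_{(i)}$. The $i$ balls of radius $\delta_i$ around $v_1,\dots,v_i$ cover $V$, so two of these nodes share a ball. Hence $\rho_{(i)}\le2\delta_i$ for $1\le i\le j$, which gives the first claim.

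For the second claim, let $\mathcal T$ be the random spanning tree of the reduced network on $S$. Since $\rho_v\le R_e$ whenever $v\in e$, Kirchhoff's theorem gives
\[
 \sum_{v\in S}d_v^S\rho_v^{1/2}\le2\sum_e\beta_e^SR_e^{1/2}=2\,\E\sum_{e\in\mathcal T}R_e^{-1/2}\le2\sum_{v\in S}\rho_v^{-1/2}.
\]
In the last step we rooted $\mathcal T$ and charged each edge to its lower endpoint. By the Cauchy--Schwarz inequality, $Z(S)\le\sqrt2\sum_v\rho_v^{-1/2}$.

Fix $t>0$. Call $v_{i+1}\in S$ \emph{late} if $\delta_i<2t$, and call the other nodes of $S$, including $v_1$, \emph{early}. Early nodes are pairwise at distance at least $2t$. So an early node with $\rho_v<t$ has a late node at distance less than $t$, and no late node serves two early ones. Thus
\[
 |\{v\in S:\rho_v<t\}|\le2\,|\{i\le j:\delta_i<2t\}| .
\]
Substituting $t=s^{-2}$ and integrating over $s>0$ gives $\sum_v\rho_v^{-1/2}\le2\sqrt2\,D_j$.
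\end{proof}

\subsection*{Proof of Theorem~\ref{thm:worst}}

By~\eqref{eq:proj}, $g_k(\Sigma)=\min_{|B|=k}\bnu^TG_B\bnu$.

\paragraph{Upper bound.}
We use reverse greedy deletion, as in~\cite{CKY} for $k$-median. Suppose the current set $S$ has $j+1$ nodes, and let $a:=P_S\bnu$. The columns of $P_S$ are probability vectors, so $\sum_v|a_v|\le\sum_v|\bnu_v|$. By~\eqref{eq:proj} and Pythagoras' theorem, for $v\in S$,
\[
 \bnu^TG_{S\setminus\{v\}}\bnu-\bnu^TG_S\bnu=a^TG_{S\setminus\{v\}}a=a_v^2/d_v^S .
\]
Some $v\in S$ satisfies $|a_v|/\sqrt{d_v^S}\le\sum_x|a_x|/Z(S)$. By Lemma~\ref{lem:Z}, deleting it costs at most $2(\sum_x|\bnu_x|)^2/D_j^2$. Start from $S=V$ and sum over $j=n-1,\dots,k$.

\paragraph{Lower bound.}
Let $m\le n-1$ be the largest index with $D_m\le2D_k$, and put $r:=m+1-k\ge1$. The increments of the sequence $D_j$ are non-decreasing. So for $r\le s\le n-1-k$,
\[
 D_{k+s}-D_k\ge\frac sr\,(D_{k+r}-D_k)\ge\frac sr\,D_k .
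\]
Consequently,
\begin{equation}\label{eq:Psi}
 \Psi_k\le\frac1{D_k^2}\Big(r+\sum_{s\ge r}\frac{r^2}{(r+s)^2}\Big)\le\frac{2r}{D_k^2}\le\frac{8r}{D_m^2}.
\end{equation}

Let $S:=\{v_1,\dots,v_{m+1}\}$. Let $\Sigma$ be diagonal, with entries $\sqrt{d_v^S}$ on $S$ and zero elsewhere. Then $\bnu_v=\sqrt{d_v^S}/Z(S)$ on $S$. Fix any set $B$ of $k$ nodes. For $e=\{x,x'\}\subseteq S$ write $b_e:=\ee_x-\ee_{x'}$. Since $G_B$ is entrywise non-negative,
\[
 Z(S)^2\,\bnu^TG_B\bnu\ge\sum_{v\in S}d_v^S\,G_B(v,v)\ge\sum_e\beta_e^S\,b_e^TG_Bb_e .
\]
Let $y_1,\dots,y_{k-1}$ be an orthonormal basis, for $\langle\cdot,\cdot\rangle$, of the zero-sum vectors supported on $B$. By~\eqref{eq:proj}, $b_e^TG_Bb_e=R_e-\sum_i\langle b_e,y_i\rangle^2$. A zero-sum vector $y$ supported on $S$ satisfies
\[
 \sum_e\beta_e^S\langle b_e,y\rangle^2=y^T(L^S)^+L^S(L^S)^+y=\|y\|^2 .
\]
By orthogonal projection, the sum on the left is at most $\|y\|^2$ for every zero-sum $y$. With Foster's identity we obtain
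\[
 \sum_e\beta_e^S\,b_e^TG_Bb_e\ge m-(k-1)=r .
\]
Lemma~\ref{lem:Z} and~\eqref{eq:Psi} now give $\bnu^TG_B\bnu\ge r/(16D_m^2)\ge\Psi_k/128$. \qed

\subsection*{Proof of Theorem~\ref{thm:worsteq}}

Let $S:=\{v_1,\dots,v_{k+1}\}$. Its nodes are pairwise at distance at least $\delta_k$, so $k\delta_k\le T_k$. Every node is within distance $\delta_k$ of $S$. Lemma~\ref{lem:round} with $x=k\bnu$ therefore gives $\E\|z-k\bnu\|^2\le T_k/4+k\delta_k\le5T_k/4$. Since $z/k\in\cB_k$, the upper bound follows.

For the lower bound, let $\eta_1,\dots,\eta_{2k}$ be independent fair bits, with indices taken modulo $2k$. Set
\[
 x_{v_i}:=\tfrac12(1+\eta_i-\eta_{i+1}),\qquad 1\le i\le2k,
\]
and $x_v:=0$ at all other nodes. Then $x\in[0,1]^n$ and $\one^Tx=k$. So $\Sigma=\mathrm{diag}(x)$ has $\bnu=x/k$ and obeys the condition of the theorem.

Apply Lemma~\ref{lem:moat} to $S$ with all radii zero. If $w_A>0$, then $A$ contains some but not all of $v_1,\dots,v_{2k}$. So for some $i$ it contains exactly one of the cyclically consecutive nodes $v_{i-1},v_i$. Flipping $\eta_i$ then changes $x(A)$ by $\pm1/2$. Since $|t|_\Z+|t\pm1/2|_\Z=1/2$, we get $\E|x(A)|_\Z=1/4$. Hence we can fix the bits so that $\sum_Aw_A|x(A)|_\Z\ge T_k/16$.

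For every set $B$ of $k$ nodes, part~(iii) of the lemma gives $W(\one_B-x)\ge T_k/16$. The vector $\one_B-x$ is supported on $S':=\{v_1,\dots,v_{2k}\}\cup B$, and $\tau(S')\le T_k+2k\delta_k\le3T_k$. By Proposition~\ref{prop:tree},
\[
 \|\one_B-x\|^2\ge\frac{(T_k/16)^2}{6T_k}=\frac{T_k}{1536}.
\]
Dividing by $k^2$ completes the proof. \qed

\end{document}
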